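# On the Largest Guaranteed Dispersion of the Eigenvalues in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Georgiev and Cichocki separate $n$ orthogonally mixed sources by one eigenvalue decomposition of a linear combination of $L$ time-delayed covariance or cumulant matrices, with coefficients chosen to disperse the eigenvalues. We ask how large a gap can be guaranteed by a coefficient vector of unit Euclidean norm, if the autocorrelation (or cumulant) functions on the $L$ delays have mutual Euclidean distances at least $\delta$. For every fixed $L\ge 2$ we prove that the worst-case answer has exact order $\delta n^{-2+1/L}$. For all $n\ge3$ and $L\ge2$ it lies between $cd^{1/2}\delta n^{-2+1/d}$ and $Cd^{6}\delta n^{-2+1/d}$, where $d=\min\{L,\lceil\ln n\rceil\}$. In particular, for any number of delays it exceeds the bound of the plank theorem by a factor at least $c\sqrt{\ln n}$. We also find, up to absolute constants, the worst-case mean gap for a random unit coefficient vector.

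## 1 Introduction

We consider blind source separation after whitening. The observed signal is $\mathbf z(t)=\mathbf A\mathbf s(t)$, where $\mathbf A$ is an unknown orthogonal $n\times n$ matrix. The sources $s_1,\dots,s_n$ are independent and stationary, with zero means, unit variances and finite fourth moments.

Fix distinct positive integer delays $p_1,\dots,p_L$. Let $\mathbf M_1,\dots,\mathbf M_L$ be the covariance matrices $E\{\mathbf z(t)\mathbf z(t-p_l)^T\}$, or the cumulant matrices with entries $\sum_k\mathbf{cum}\{z_i(t),z_j(t),z_k(t-p_l),z_k(t-p_l)\}$. Accordingly, let $\mathbf r_i\in\mathbb R^L$ have $l$-th component
$$E\{s_i(t)s_i(t-p_l)\}\quad\text{or}\quad \mathbf{cum}\{s_i(t),s_i(t),s_i(t-p_l),s_i(t-p_l)\}.$$
In both cases
$$\mathbf Z(\mathbf b)=\sum_{l=1}^Lb_l\mathbf M_l=\mathbf A\,\mathrm{diag}(\mathbf b^T\mathbf r_1,\dots,\mathbf b^T\mathbf r_n)\,\mathbf A^T ,$$
so the smallest gap between the eigenvalues of $\mathbf Z(\mathbf b)$ is
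$$\psi(\mathbf b)=\min_{i<j}|\mathbf b^T(\mathbf r_i-\mathbf r_j)|. \tag{1}$$

Georgiev and Cichocki [7] prove that if the $\mathbf r_i$ are distinct, then $\psi(\mathbf b)>0$ for almost every $\mathbf b$. The eigenvectors of $\mathbf Z(\mathbf b)$ then give the columns of $\mathbf A$. Since small gaps amplify estimation errors (see [5]), they propose an algorithm for increasing $\psi$, but they do not estimate the value that can be reached.

Here we ask: *how far can the eigenvalues always be dispersed, and how does this compare with a random choice of $\mathbf b$?*

We normalize by $\|\mathbf b\|=1$ (the Euclidean norm), so that errors $\mathbf E_l$ in the matrices $\mathbf M_l$ change $\mathbf Z(\mathbf b)$ by at most $(\sum_l\|\mathbf E_l\|^2)^{1/2}$. Call a set *separated* if its points have mutual distances at least $1$. Define
$$G(n,L)=\inf\ \max_{\|\mathbf b\|=1}\psi(\mathbf b),\qquad \overline G(n,L)=\inf\ E_{\mathbf b}\,\psi(\mathbf b), \tag{2}$$
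where the infima are over separated sets $\{\mathbf r_1,\dots,\mathbf r_n\}\subset\mathbb R^L$, and $\mathbf b$ is uniform on the unit sphere in the second formula. For mutual distances at least $\delta$, both quantities are multiplied by $\delta$.

The estimates known to us treat the differences $\mathbf r_i-\mathbf r_j$ as unrelated vectors. A union bound gives $\overline G\ge cL^{-1/2}n^{-2}$; see for instance He and Kressner [8, proof of Theorem 6]. The plank theorem [1], [2] gives $G\ge 1/\binom n2$. Its sharp spherical form [9], [11] gives $G\ge\sin\frac{\pi}{n(n-1)}$, which cannot be improved for $\binom n2$ arbitrary unit vectors. In super-resolution, Liu and Zhang [10] use a projection onto a hyperplane which keeps a separation of order $n^{-2/(L-1)}$. A different statistic of projected separated sets is studied in [4]. We know of no earlier determination of the order of the quantities (2).

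First we check that the definition (2) involves no configurations which are impossible for signals.

**Lemma 1** *Every $\mathbf r\in\mathbb R^L$ sufficiently close to $0$ is the autocorrelation vector of some source, and the cumulant vector of some source. Hence every finite set in $\mathbb R^L$ is realized, after scaling, by independent sources.*

**Proof.** If $\sum_l|r_l|\le1/2$, take the Gaussian process with spectral density $\frac1{2\pi}(1+2\sum_lr_l\cos p_l\omega)$.

For the cumulants, suppose that $\sum_l|r_l|^{1/2}\le1/2$. Let all $\xi(t),\eta_l(t)$ be independent random signs, and put
$$\mu(t)=\sum_l|r_l|^{1/2}\big(\eta_l(t)+\mathrm{sign}(r_l)\,\eta_l(t-p_l)\big),\qquad s(t)=\xi(t)\sqrt{1+\mu(t)}.$$
Then $s$ is white with unit variance, and its cumulant at the delay $p_l$ is $E\{\mu(t)\mu(t-p_l)\}=r_l$. ■

Throughout, $n\ge3$, $L\ge2$ and
$$d=\min\{L,\lceil\ln n\rceil\}.$$
The letters $c,C$ denote positive absolute constants, and $c_L,C_L$ positive constants depending only on $L$. Their values may change from line to line.

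**Theorem 2** *For all $n\ge3$ and $L\ge2$:*

*(a)* $\ c\sqrt d\;n^{-2+1/d}\le G(n,L)\le C\min\{d^6,\sqrt d\,\ln n\}\;n^{-2+1/d}$;

*(b)* $\ cL^{-1/2}n^{-2+1/d}\le \overline G(n,L)\le CL^{-1/2}n^{-2+1/d}$.

Thus for fixed $L$ the guaranteed gap has order $n^{-2+1/L}$, with no logarithmic factor. For $L\le\ln n$, the guarantee of the best $\mathbf b$ exceeds that of a random $\mathbf b$ by a factor between $cL$ and $CL^{13/2}$, however many sources there are. For $L\ge\ln n$ we obtain
$$c\,\frac{(\ln n)^{1/2}}{n^2}\le G(n,L)\le C\,\frac{(\ln n)^{3/2}}{n^2}. \tag{3}$$
The left inequality holds for every $L$, since $G$ is non-increasing in $L$. So the plank bound is never of the right order.

The lower bounds are proved in Section 2. Section 3 gives upper bounds from random configurations, which lose a factor $\ln n$ in (a). Section 4 removes this factor for fixed $L$ by an arithmetic construction, and also treats several linear combinations used together. Section 5 makes the dependence on $L$ polynomial.

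We shall use one observation repeatedly. Several separated sets can be translated far apart to form one separated set, and further distant points can be added. These operations keep all the original differences, so they cannot increase $\psi$.

## 2 Dispersing vectors with a guaranteed gap

For a positive definite matrix $\mathbf S$ put $\|\mathbf v\|_{\mathbf S}=(\mathbf v^T\mathbf S^{-1}\mathbf v)^{1/2}$. The next lemma combines Bang's choice of signs [2] with a change of the inner product. It is a variant of Ball's symmetrization [1], and we give a direct proof.

**Lemma 3** *Let $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^L$ be nonzero. Put $F(\mathbf S)=\sum_j\|\mathbf v_j\|_{\mathbf S}^{-1}$, and let $F^*$ be the supremum of $F(\mathbf S)$ over positive definite $\mathbf S$ of trace $1$. Then there is a unit vector $\mathbf b$ with $|\mathbf b^T\mathbf v_j|\ge1/F^*$ for all $j$.*

**Proof.** Fix $\eta>0$. Let $\mathbf S_0$ maximize $F(\eta\mathbf I+\mathbf S_0)$ over the compact set of positive semidefinite matrices of trace $1$. Put $\mathbf S=\eta\mathbf I+\mathbf S_0$ and $\rho_j=\|\mathbf v_j\|_{\mathbf S}$. The gradient of $F$ at $\mathbf S$ is $\mathbf H/2$, where
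$$\mathbf H=\sum_j\rho_j^{-3}\,\mathbf S^{-1}\mathbf v_j\mathbf v_j^T\mathbf S^{-1}.$$
For a unit vector $\mathbf u$, the derivative in the direction $\mathbf u\mathbf u^T-\mathbf S_0$ is non-positive. Hence
$$\mathbf u^T\mathbf H\mathbf u\le\mathrm{tr}(\mathbf H\mathbf S_0)\le\mathrm{tr}(\mathbf H\mathbf S)=F(\mathbf S). \tag{4}$$

Choose signs $\sigma_j$ for which $\mathbf w=\sum_j\sigma_j\rho_j^{-2}\mathbf v_j$ has maximal norm $\|\mathbf w\|_{\mathbf S}$, and put $\mathbf b_0=\mathbf S^{-1}\mathbf w$. Reversing $\sigma_j$ changes $\|\mathbf w\|_{\mathbf S}^2$ by $4\rho_j^{-2}(1-\sigma_j\mathbf b_0^T\mathbf v_j)$. Therefore $\sigma_j\mathbf b_0^T\mathbf v_j\ge1$ for all $j$.

By the Cauchy–Schwarz inequality and (4), every unit vector $\mathbf u$ satisfies
$$\mathbf u^T\mathbf b_0\le\sum_j\rho_j^{-2}|\mathbf u^T\mathbf S^{-1}\mathbf v_j|\le F(\mathbf S)^{1/2}(\mathbf u^T\mathbf H\mathbf u)^{1/2}\le F(\mathbf S).$$
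Since $F$ is homogeneous of degree $1/2$, we get $\|\mathbf b_0\|\le\sqrt{1+L\eta}\,F^*$. Normalize $\mathbf b_0$, let $\eta\to0$ and take a limit point. ■

To estimate $F^*$ we must count separated points in ellipsoids. The two bounds below are special cases of the inequalities of Urysohn and Sudakov (see [12]).

**Lemma 4** *Suppose that an ellipsoid in $\mathbb R^\ell$, $\ell\ge1$, with semi-axes $\alpha_i$, $\sum_i\alpha_i^2\le\rho^2$, contains a separated set of $m\ge2$ points. Then*
$$m\le(1+2\rho/\sqrt\ell)^\ell\qquad\text{and}\qquad m\le e^{16\rho^2}.$$

**Proof.** Let $0<t<1$. Apply $(x+y)^2\le x^2/t+y^2/(1-t)$ to the support functions. It shows that the disjoint open balls of radius $1/2$ around the points lie in the ellipsoid with squared semi-axes $\alpha_i^2/t+1/(4(1-t))$. Comparing volumes and using the arithmetic–geometric mean inequality, we obtain
$$m\,2^{-\ell}\le\Big(\frac{\rho^2}{\ell t}+\frac1{4(1-t)}\Big)^{\ell/2}.$$
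The minimum over $t$ is $(\rho/\sqrt\ell+1/2)^\ell$. This is the first bound.

Let $k$ semi-axes exceed $1/4$, so that $k\le16\rho^2$. The projections of the points onto the span of these axes have mutual distances at least $1/2$; in particular $k\ge1$. Dilate them by $2$ and apply the first bound:
$$m\le(1+4\rho/\sqrt k)^k\le e^{4\rho\sqrt k}\le e^{16\rho^2}.\qquad ■$$

**Theorem 5** *For every separated set of $n$ points in $\mathbb R^L$:*

*(a)* $\max_{\|\mathbf b\|=1}\psi(\mathbf b)\ge c\sqrt d\,n^{-2+1/d}$;

*(b)* $E_{\mathbf b}\psi(\mathbf b)\ge cL^{-1/2}n^{-2+1/d}$.

**Proof.** (a) By Lemma 3 it suffices to prove, for $\mathrm{tr}\,\mathbf S=1$, that
$$\sum_{i<j}\|\mathbf r_i-\mathbf r_j\|_{\mathbf S}^{-1}\le Cd^{-1/2}n^{2-1/d}. \tag{5}$$
Fix $i$ and order the numbers $\|\mathbf r_j-\mathbf r_i\|_{\mathbf S}$, $j\ne i$, as $\rho_2\le\dots\le\rho_n$. The ellipsoid $\|\mathbf x-\mathbf r_i\|_{\mathbf S}\le\rho_m$ contains at least $m$ of the points, and its squared semi-axes have sum $\rho_m^2$. By Lemma 4,
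$$\rho_m\ge\tfrac14\sqrt{\ln m},\qquad \rho_m\ge\tfrac12\sqrt L\,(m^{1/L}-1). \tag{6}$$

*Case 1: $L\ge\ln n$.* The first inequality in (6) gives $\sum_m\rho_m^{-1}\le Cn/\sqrt{\ln n}$. Here $d\le2\ln n$ and $n^{1/d}\le e$, so summing over $i$ gives (5).

*Case 2: $L<\ln n$.* Here $d=L$. By the first inequality in (6), the terms with $m\le e^L$ contribute at most $Ce^L/\sqrt L$, and $e^L=e\,(e^L)^{1-1/L}\le e\,n^{1-1/L}$. For $m>e^L$ the second inequality gives $\rho_m\ge\sqrt L\,m^{1/L}/4$. These terms contribute at most $8n^{1-1/L}/\sqrt L$, because $L\ge2$. Again (5) follows.

(b) We have $\Sigma:=\sum_{i<j}\|\mathbf r_i-\mathbf r_j\|^{-1}\le Cn^{2-1/d}$. This is trivial in Case 1, and in Case 2 it is (5) with $\mathbf S=\mathbf I/L$. For a unit vector $\mathbf u$ we have $P\{|\mathbf b^T\mathbf u|\le t\}\le\sqrt L\,t$ (see [8, Lemma 3]; for $L=2$ and $t\le1$ the probability is $\frac2\pi\arcsin t\le t$). So $P\{\psi(\mathbf b)\le\varepsilon\}\le\sqrt L\,\varepsilon\Sigma$, and $E_{\mathbf b}\psi(\mathbf b)\ge1/(4\sqrt L\,\Sigma)$. ■

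## 3 Sources with randomly chosen cumulant functions

Here we choose the configuration at random and exclude the coefficient vectors by a union bound. An argument of this kind is used for integer labelings of graphs in [3].

**Theorem 6** *For all $n\ge3$ and $L\ge2$,*
$$G(n,L)\le C\sqrt d\,(\ln n)\,n^{-2+1/d},\qquad \overline G(n,L)\le CL^{-1/2}n^{-2+1/d}.$$

**Proof.** A set with two points at distance $1$ shows that $G\le1$ and $\overline G\le L^{-1/2}$. So we may assume that $n$ exceeds a large absolute constant. We work in $\mathbb R^d\subset\mathbb R^L$ and put $R=12n^{1/d}\le12\sqrt n$.

*Step 1: the configuration.* Take $2n$ independent uniform points $\mathbf y_i$ in the ball of radius $R$ centered at $0$. The expected number of pairs at distance less than $3$ is at most $2n^2(3/R)^d\le n/8$. The matrix $\mathbf W=\sum_i\mathbf y_i\mathbf y_i^T$ satisfies
$$E\mathbf W=\frac{2nR^2}{d+2}\mathbf I,\qquad E\|\mathbf W-E\mathbf W\|_F^2\le2nR^4 .$$
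By Markov's inequality, with probability at least $1-1/8-2d^2/n>0$ there are at most $n$ such pairs and $\|\mathbf W\|\le3nR^2/d$. Deleting points, we obtain $\mathbf y_1,\dots,\mathbf y_n$ with mutual distances at least $3$ and
$$\sum_i(\mathbf b^T\mathbf y_i)^2\le3nR^2/d\quad\text{for all unit }\mathbf b\in\mathbb R^d. \tag{7}$$
Fix these points and put $\mathbf r_i=\mathbf y_i+\mathbf u_i$, with $\mathbf u_i$ independent and uniform in the unit ball. This set is always separated, and its diameter is at most $26\sqrt n$.

*Step 2: one direction.* Fix a unit vector $\mathbf b\in\mathbb R^d$. By (7), at least $n/2$ indices satisfy $|\mathbf b^T\mathbf y_i|\le3R/\sqrt d$. Cover this range by $K\le7R$ intervals of length $d^{-1/2}$, and assign each such index to an interval containing $\mathbf b^T\mathbf y_i$.

The density of $\mathbf b^T\mathbf u_i$ is $\gamma(1-t^2)_+^{(d-1)/2}\le\gamma e^{-dt^2/4}$, so $\gamma\ge\sqrt{d/(4\pi)}$. Hence the density is at least $\sqrt d/8$ for $|t|\le d^{-1/2}$. Thus the law of $\mathbf b^T\mathbf r_i$ is a mixture in which the uniform law on the assigned interval has weight $1/8$. Call $i$ *marked* if this component is drawn. By Chernoff's bound, the number $M$ of marked indices is at least $n/32$, except with probability $e^{-n/128}$.

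Condition on such marks, and let $\nu_k$ be the number of marked indices in the $k$-th interval. The probability that the corresponding points have all mutual distances greater than $\varepsilon$ is
$$\big(1-(\nu_k-1)\varepsilon\sqrt d\big)_+^{\nu_k}\le\exp\big(-\nu_k(\nu_k-1)\varepsilon\sqrt d\big).$$
These events are independent, and $\sum_k\nu_k(\nu_k-1)\ge M^2/K-M\ge cn^{2-1/d}$. Consequently, for all $t>0$,
$$P\{\psi(\mathbf b)>t\,d^{-1/2}n^{-2+1/d}\}\le e^{-ct}+e^{-n/128}. \tag{8}$$

*Step 3: all directions.* The unit sphere of $\mathbb R^d$ has an $n^{-3}$-net with at most $n^{4d}$ points. Apply (8) with $t=Cd\ln n$ to each of them. The total probability of failure is less than $1$, and $\psi$ is $26\sqrt n$-Lipschitz. Since $\psi(\mathbf b)$ depends only on the projection of $\mathbf b$ onto $\mathbb R^d$, the first assertion follows.

Integrating (8) over the range $0\le\psi\le26\sqrt n$ gives $E\psi(\mathbf b)\le Cd^{-1/2}n^{-2+1/d}$ for each unit $\mathbf b\in\mathbb R^d$. The projection onto $\mathbb R^d$ of a random unit vector of $\mathbb R^L$ has mean length at most $\sqrt{d/L}$. Fubini's theorem gives the second assertion. ■

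## 4 Sources on a parabola modulo a prime

To remove the logarithm we use the pigeonhole principle. Among $n^2$ points in a cube of side $n^{1/L}$, every projection onto a line brings two within $C_Ln^{-2+1/L}$ of each other. We shall reproduce the relevant differences of such a set by a separated set of only $n$ points. The tool is the modular parabola, known from the Sidon sets of Erdős and Turán [6].

Let $q$ be an odd prime, and let $h\ge2$ be an integer with $h^\ell\ge q$. The *digit map* with base $h$ is the homomorphism
$$\iota:\mathbb Z^\ell\to\mathbb Z/q\mathbb Z,\qquad \iota(\mathbf x)=\sum_{j=1}^\ell x_jh^{j-1}\bmod q .$$
Let $D_\iota\subset\{0,\dots,h-1\}^\ell$ consist of the base-$h$ expansions of $0,\dots,q-1$. Then $\iota$ is a bijection on every translate of $D_\iota$.

**Lemma 7** *(a) If $h^\ell\le2q$, then $\iota(\mathbf x)\ne0$ whenever $0<\|\mathbf x\|_\infty\le h/4$.*

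*(b) Let $\iota$ and $\kappa$ be digit maps modulo $q$ on $\mathbb Z^L$ and $\mathbb Z^k$, and put*
$$\Gamma=\{(\mathbf x,\mathbf y)\in\mathbb Z^L\times\mathbb Z^k:\ \kappa(\mathbf y)=\iota(\mathbf x)^2\}.$$
*Suppose that $\iota(\mathbf a)\ne0$. Then for all $\mathbf f\in\mathbb Z^k$ and $\boldsymbol\alpha\in\mathbb Z^L$ there are $\mathbf x\in\boldsymbol\alpha+D_\iota$ and $\mathbf y\in D_\kappa$ such that both $(\mathbf x,\mathbf y)$ and $(\mathbf x+\mathbf a,\mathbf y+\mathbf f)$ belong to $\Gamma$.*

**Proof.** (a) The integer $\sum_jx_jh^{j-1}$ is nonzero, and its absolute value is less than $h^\ell/2\le q$.

(b) Solve $2\iota(\mathbf a)t+\iota(\mathbf a)^2=\kappa(\mathbf f)$ for $t$ modulo $q$. Choose $\mathbf x$ and $\mathbf y$ with $\iota(\mathbf x)=t$ and $\kappa(\mathbf y)=t^2$. ■

The construction also applies when the $L$ matrices are compressed to $k$ combinations, to be diagonalized jointly. Define
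$$G_k(n,L)=\inf\ \max_{\mathbf V}\ \min_{i<j}\|\mathbf V(\mathbf r_i-\mathbf r_j)\|,$$
where the infimum is as in (2) and $\mathbf V$ runs over the $k\times L$ matrices with orthonormal rows. Thus $G_1=G$.

**Theorem 8** *For $1\le k<L$ and $n\ge3$,*
$$c_L\,n^{1/L-2/k}\le G_k(n,L)\le C_L\,n^{1/L-2/k}.$$

For $k=L-1$ this improves the projection bound in [10] by a factor of order $n^{1/L}$, and shows that no further improvement in $n$ is possible.

**Proof.** For uniformly random $\mathbf V$ and a unit vector $\mathbf u$, the variable $\|\mathbf V\mathbf u\|^2$ has the beta distribution with parameters $k/2$ and $(L-k)/2$. So $P\{\|\mathbf V\mathbf u\|\le t\}\le C_Lt^k$. A ball of radius $\rho\ge1$ contains at most $(3\rho)^L$ separated points. Ordering the neighbors of each point as before, we get $\sum_{i<j}\|\mathbf r_i-\mathbf r_j\|^{-k}\le C_Ln^{2-k/L}$. A union bound proves the lower estimate.

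For the upper estimate we may assume that $n$ is large in terms of $L$. Choose a prime $q$ with $n/2<128^Lq\le n$. Let $\iota$ and $\kappa$ have bases $m=\lceil q^{1/L}\rceil$ and $h=\lceil q^{1/k}\rceil$. Since $q$ is large, Lemma 7(a) applies to both. Put
$$\Gamma_0=\{(\mathbf x,\mathbf y)\in\Gamma:\ \|\mathbf x\|_\infty<2m,\ \|\mathbf y\|_\infty<2h\}.$$
Two points of $\Gamma_0$ with the same $\mathbf x$ satisfy $\|\mathbf y-\mathbf y'\|_\infty>h/4$. Hence $|\Gamma_0|\le(4m)^L16^k\le64^Lq$.

For $J\subset\{1,\dots,L\}$ with $|J|=k$, let $\mathbf I_J$ be the matrix with columns $\mathbf e_j$, $j\in J$, and put
$$\Theta_J(\mathbf x,\mathbf y)=17\mathbf x+\frac4h\,\mathbf I_J\mathbf y .$$
The set $\Theta_J(\Gamma_0)$ is separated. Indeed, images of points with the same $\mathbf x$ are at distance more than $1$, and the others are at distance at least $17-16=1$. Let $X$ be a union of distant translates of these sets, one for each $J$. It is separated, and $|X|\le2^L64^Lq\le n$.

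Now let $\mathbf V$ be given. By the Cauchy–Binet formula, $\sum_J\det(\mathbf V\mathbf I_J)^2=1$. Choose $J$ with $|\det(\mathbf V\mathbf I_J)|\ge2^{-L/2}$. All singular values of $\mathbf V\mathbf I_J$ are at most $1$, so
$$\|\mathbf V\mathbf I_J\mathbf y\|\ge2^{-L/2}\|\mathbf y\|\quad\text{for all }\mathbf y. \tag{9}$$

The box $\{0,\dots,\lfloor m/4\rfloor\}^L\times\{0,\dots,h-1\}^k$ has more than $4^{-L}q^2$ points. The map $\mathbf V\Theta_J$ sends it into a cube in $\mathbb R^k$ of side $C_Lq^{1/L}$. By the pigeonhole principle, two of its points have a difference $(\mathbf a,\mathbf f)\ne0$ with
$$\|\mathbf V\Theta_J(\mathbf a,\mathbf f)\|\le C_Lq^{1/L-2/k}. \tag{10}$$

If $\mathbf a=0$, then by (9) the left side of (10) is at least $c_Lq^{-1/k}$. This is impossible for large $q$, because $k<L$. So $0<\|\mathbf a\|_\infty\le m/4$, and $\iota(\mathbf a)\ne0$. Also $\|\mathbf f\|_\infty<h$. By Lemma 7(b) with $\boldsymbol\alpha=0$, the vector $(\mathbf a,\mathbf f)$ is a difference of two points of $\Gamma_0$. Thus $\Theta_J(\mathbf a,\mathbf f)$ is a difference of two distinct points of $X$, and (10) finishes the proof. ■

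## 5 Polynomial dependence on the number of time delays

The preceding construction loses a factor exponential in $L$. To avoid this, we keep one large piece of the parabola and many small pieces in random positions. As in Section 3, we then need a union bound over the directions. The group structure allows us to divide the directions into classes whose number does not depend on $n$.

**Theorem 9** *There is an absolute constant $C_0$ such that $G(n,L)\le CL^6n^{-2+1/L}$ whenever $L\ge2$ and $\ln n\ge C_0L^3$.*

**Proof.** Let $m$ be the largest integer with $900L(Lm)^L\le n$. Put
$$w=Lm,\quad N=m^L,\quad V=C_1L^2\ln^2L,\quad H=\Big\lfloor\frac{w^{2L}}{12V}\Big\rfloor,\quad \varepsilon=\frac{10L^{3/2}w}{H}.$$
The absolute constant $C_1\ge1$ is fixed in Step 5, and $C_0$ is chosen after it. Let $Z=(16L^2)^L$. For large $C_0$ we have $\ln m\ge C_0L^2/2$, so we may assume that
$$m\ge LZ,\qquad m>240VL^2,\qquad N>2^{L+3}L^2 .$$
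By Chebyshev's estimate we may also assume that $(N/2,N]$ contains more than $Z$ primes. It follows that
$$n\le900eLw^L,\qquad \varepsilon\le240VL^{3/2}w^{1-2L}<\frac1{N\sqrt L}. \tag{11}$$
We shall construct a separated set of at most $n$ points for which $\psi\le2\varepsilon$ on the unit sphere.

*Step 1: two digit maps.* Let $\iota_1$ be the digit map on $\mathbb Z^L$ with base $m$ modulo a prime $q_1\in(N/2,N]$. By Lemma 7(a), its kernel contains at most $Z$ nonzero vectors $\mathbf a$ with $\|\mathbf a\|_\infty\le2L^2m$.

Each of the corresponding polynomials $\sum_ja_jx^{j-1}$ has fewer than $L$ roots. So some integer $m_2\in[m,2m]$ is a root of none of them. Their values at $m_2$ have absolute value at most $2^{L+1}L^2N<(N/2)^2$, so each value has at most one prime divisor greater than $N/2$. Choose a prime $q_2\in(N/2,N]$ dividing none of these values, and let $\iota_2$ be the digit map with base $m_2$ modulo $q_2$. Then
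$$0<\|\mathbf a\|_\infty\le2L^2m\quad\Longrightarrow\quad\iota_1(\mathbf a)\ne0\ \text{ or }\ \iota_2(\mathbf a)\ne0. \tag{12}$$

*Step 2: the configuration.* Fix $l\in\{1,\dots,L\}$. Until the last paragraph of the proof we consider only unit vectors $\mathbf b$ with $|b_l|\ge L^{-1/2}$. For $(\mathbf x,y)\in\mathbb Z^L\times\mathbb Z$ put
$$\Theta(\mathbf x,y)=9\mathbf x+\frac{2y}N\,\mathbf e_l .$$
Define the cubes
$$Q=\{0,\dots,w-1\}^L,\quad Q'=\{-m,\dots,w+m\}^L,\quad Q''=\{-m,\dots,w+3m-1\}^L .$$
Let $\mathcal A\subset\mathbb Z^L$ be a set of at most $L^L$ points, to be chosen below. For $\nu=1,2$ put
$$X_{l,\nu}=\big\{\Theta(\mathbf x,y):\ \mathbf x\in Q''\cup(\mathcal A+D_{\iota_\nu}),\ |y|<2N,\ y\equiv\iota_\nu(\mathbf x)^2\ (\mathrm{mod}\ q_\nu)\big\}.$$

This set is separated: points with the same $\mathbf x$ are at distance at least $2q_\nu/N>1$, and the others at distance at least $9-8=1$. There are at most $e^4w^L+L^LN\le56w^L$ choices of $\mathbf x$, and at most $8$ choices of $y$ for each. So $|X_{l,\nu}|\le448w^L$.

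Since $Q'+D_{\iota_\nu}\subset Q''$, property (12) and Lemma 7(b), with $\kappa$ the reduction modulo $q_\nu$, give the following.

$(*)$ *Suppose that $0<\|\mathbf a\|_\infty\le2L^2m$, $|f|\le N$, and $\boldsymbol\alpha+\mathbf a\in Q'$ for some $\boldsymbol\alpha\in Q'\cup\mathcal A$. Then $\Theta(\mathbf a,f)$ is a difference of two distinct points of $X_{l,1}$ or of $X_{l,2}$.*

*Step 3: directions with a short vector.* For $\mathbf v=(\mathbf a,f)\in\mathbb Z^{L+1}$ put
$$\Phi_{\mathbf b}\mathbf v=\Big(\frac{\mathbf a}{w},\ \frac fN,\ \frac{\mathbf b^T\Theta(\mathbf v)}{2\varepsilon}\Big)\in\mathbb R^{L+2}.$$
Suppose that $\|\Phi_{\mathbf b}\mathbf v\|_\infty\le1$ for some $\mathbf v\ne0$. Then $\mathbf a\ne0$, since otherwise $|\mathbf b^T\Theta(\mathbf v)|\ge2/(N\sqrt L)>2\varepsilon$ by (11). Apply $(*)$ with $\alpha_j=\max\{0,-a_j\}$. We get $\psi(\mathbf b)\le2\varepsilon$, for any choice of $\mathcal A$.

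It remains to treat the *regular* directions, that is, those for which
$$\|\Phi_{\mathbf b}\mathbf v\|_\infty>1\quad\text{for all }\mathbf v\in\mathbb Z^{L+1}\setminus\{0\}. \tag{13}$$

*Step 4: one regular direction.* Put
$$\mathcal T_{\mathbf b}=\{(\mathbf a,f)\in\mathbb Z^{L+1}\setminus\{0\}:\ \|\mathbf a\|_\infty\le Lw,\ |f|\le N/2,\ |\mathbf b^T\Theta(\mathbf a,f)|\le\varepsilon\}.$$
By (13), any two distinct elements of $\mathcal T_{\mathbf b}\cup\{0\}$ satisfy
$$\|\mathbf a-\mathbf a'\|_\infty>w. \tag{14}$$

Let $W=\{0,\dots,Lw-1\}^L$, $N'=\lfloor N/2\rfloor+1$ and $Y=W\times\{0,\dots,N'-1\}$. The values of $\mathbf b^T\Theta$ on $Y$ lie in an interval of length $10L^{3/2}w=H\varepsilon$. Divide it into $H$ equal parts. By the Cauchy–Schwarz inequality, at least $|Y|^2/H$ ordered pairs of points of $Y$ fall into the same part.

The difference $(\mathbf a,f)$ of such a pair belongs to $\mathcal T_{\mathbf b}\cup\{0\}$, and each difference occurs at most $N'|W\cap(W+\mathbf a)|$ times. Since $|W|N=w^{2L}\ge12H$, we obtain
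$$\sum_{(\mathbf a,f)\in\mathcal T_{\mathbf b}}|W\cap(W+\mathbf a)|\ge\frac{|W|^2N'}H-|W|\ge\frac{|W|^2N}{4H}. \tag{15}$$

Let $\boldsymbol\alpha=\mathbf x'-\mathbf x$, where $\mathbf x$ and $\mathbf x'$ are independent and uniform on $W$ and on $W'=\{0,\dots,(L+1)w-1\}^L$, respectively. We have $W+Q\subset W'$ and $|W'|\le e|W|$. Therefore, for every $\boldsymbol\beta\in Q$,
$$P\{\boldsymbol\alpha+\mathbf a=\boldsymbol\beta\}\ge\frac{|W\cap(W+\mathbf a)|}{e|W|^2}.$$
By (14), the events $\boldsymbol\alpha+\mathbf a\in Q$ for $(\mathbf a,f)\in\mathcal T_{\mathbf b}$ are disjoint. By (15), their union has probability at least $w^LN/(4eH)$.

Let $\mathcal A$ consist of $L^L$ independent copies of $\boldsymbol\alpha$. Then the statement
$$\boldsymbol\alpha+\mathbf a\in Q\quad\text{for some }\boldsymbol\alpha\in\mathcal A\text{ and some }(\mathbf a,f)\in\mathcal T_{\mathbf b} \tag{16}$$
fails with probability at most $\exp(-w^{2L}/(4eH))\le e^{-V}$.

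*Step 5: all regular directions.* We use maximal dissociated sets, a standard device of additive combinatorics [13]. For each regular $\mathbf b$ fix a maximal subset $\{\mathbf g_1,\dots,\mathbf g_r\}$ of $\mathcal T_{\mathbf b}$ whose $2^r$ subset sums are distinct. By (15), $r\ge1$. By maximality, every element of $\mathcal T_{\mathbf b}$ has the form $\sum_i\tau_i\mathbf g_i$ with $\tau_i\in\{-1,0,1\}$.

The images of the subset sums under $\Phi_{\mathbf b}$ lie in $[-rL,rL]^{L+2}$. By (13), a closed unit cube contains at most one of them. Hence $2^r\le(2rL)^{L+2}$, and so $r\le CL\ln L$.

Define the *type* of $\mathbf b$ to be the number $r$ together with the integer vectors $\lfloor rL\,\Phi_{\mathbf b}\mathbf g_i\rfloor$, $i=1,\dots,r$, where the integer part is taken componentwise. The number of types is at most
$$\sum_{r\le CL\ln L}(2rL^2+1)^{r(L+2)}<e^V,$$
if $C_1$ is large enough. Choose one representative of each type which occurs. By Step 4, we can fix $\mathcal A$ so that (16) holds for all the representatives.

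Let $\mathbf b'$ be any regular direction, with vectors $\mathbf g_i'$, and let $\mathbf b$ represent its type. Take $\boldsymbol\alpha$ and $\mathbf v=(\mathbf a,f)=\sum_i\tau_i\mathbf g_i$ from (16), and put $\mathbf v'=(\mathbf a',f')=\sum_i\tau_i\mathbf g_i'$. Equality of the types gives $\|\Phi_{\mathbf b'}\mathbf v'-\Phi_{\mathbf b}\mathbf v\|_\infty\le1/L\le1/2$. Consequently
$$\|\mathbf a'-\mathbf a\|_\infty\le m,\qquad|f'|\le N,\qquad|\mathbf b'^T\Theta(\mathbf v')|\le2\varepsilon .$$
By (14), $w<\|\mathbf a\|_\infty\le Lw$, so $0<\|\mathbf a'\|_\infty\le2L^2m$. Also $\boldsymbol\alpha+\mathbf a'\in Q'$. Now $(*)$ gives $\psi(\mathbf b')\le2\varepsilon$.

Finally, take a union of distant translates of all $2L$ sets $X_{l,\nu}$. It has at most $896Lw^L\le n$ points. Every unit vector has a coordinate with $|b_l|\ge L^{-1/2}$, so $\psi\le2\varepsilon$ on the whole sphere. By (11) and $w\le n^{1/L}$,
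$$2\varepsilon\le CL^{11/2}(\ln L)^2\,n^{-2+1/L}\le CL^6n^{-2+1/L}.\qquad ■$$

**Proof of Theorem 2.** Theorems 5 and 6 give everything except the upper bound with $d^6$. If $\ln n\ge C_0L^3$, then $d=L$ and this bound is Theorem 9. Otherwise $\ln n\le Cd^3$, both when $d=L$ and when $d=\lceil\ln n\rceil$, and the bound follows from Theorem 6. ■

**Remark 1** We have not determined the exact dependence on $d$ in Theorem 2(a). In particular, the two sides of (3) differ by a factor $\ln n$. We do not know whether the lower bound $c\sqrt d\,n^{-2+1/d}$ is sharp up to an absolute constant.
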